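\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{The Gain of Near-Optimal Distributed Controllers and the\\ Running Time of Gradient Descent Under Quadratic Invariance}
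\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Under Quadratic Invariance (QI), gradient descent over output-history policies reaches the global optimum of the finite-horizon distributed Linear Quadratic Gaussian (LQG) problem. We ask how far it has to travel: how large must a nearly optimal policy be as the horizon $N$ grows? We consider a fixed, open-loop stable, time-invariant plant with a QI pattern of delays and sparsity. Suppose that the largest pole of the optimal infinite-horizon controller has modulus $e^\lambda>1$. We first show that bounding the norm of the policy by a large $\Gamma$ raises the optimal cost by $\lfloor(1+o(1))\lambda N/\log\Gamma\rfloor$, up to constant factors. Second, if that pole is simple and all others are stable, we identify the exact constant $\gamma>0$. The loss is then quantized: for $\Gamma=e^{\alpha N}$ with $\lambda/\alpha$ not an integer, it converges to $\gamma\lfloor\lambda/\alpha\rfloor$. Finally, we deduce that gradient descent from zero, with sufficient decrease and subexponential stepsizes, needs at least $e^{2\lambda N-o(N)}$ iterations to come within a small fixed constant of the optimal cost. The exponent $2\lambda$ is exact for initial policies of subexponential norm whose cost is within $o(N)$ of the optimum.
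\end{abstract}

\section{Introduction}
\label{se:intro}

When each actuator of a networked system sees only some of the sensors, optimal control is difficult even in the Linear Quadratic Gaussian (LQG) setting \cite{witsenhausen}. The principal tractable case is that of Quadratically Invariant (QI) information structures, where a change of variables turns the search for the best linear controller into a convex program \cite{rotkowitz,lessard}. This change of variables depends on the plant, so model-free methods prefer to update the feedback policy itself \cite{fazel}.

Furieri and Kamgarpour \cite{source} justified this choice in finite horizon. They write the policy as a matrix $\bK$ acting on the history of the outputs, and prove that under QI sparsity constraints gradient descent on $\bK$ converges to a global optimum. The follow-up work \cite{learning} establishes gradient dominance on sublevel sets and derives sample-complexity bounds. Its gradient dominance constant comes from a compactness argument. Benign landscapes are also known for finite-horizon state feedback \cite{hambly}, for policies that act on past inputs as well as past outputs \cite{fallah}, and for full-order state-space controllers \cite{zheng}. On the negative side, gradient estimation can be exponentially hard in the state dimension \cite{ziemann}, and softmax policy gradient can take exponential time on specially built Markov decision processes \cite{softmax}. None of these results describes the method of \cite{source} on one fixed plant as the horizon $N$ grows.

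We approach this issue through a question about the policies themselves: \emph{how large must $\bK$ be in order to be nearly optimal?} An optimal LQG controller can be unstable even when the plant is stable, and then its impulse response grows exponentially. This alone settles little. The cost is extremely flat around such a policy, and $\bK$ may vary with time, so a much smaller policy might perform almost as well. Indeed, the obstructions to using stable time-invariant controllers \cite{youla,ganesh} are known to weaken or vanish for time-varying and periodic ones \cite{khargonekar,savkin}. To our knowledge, the trade-off between the size of the policy and the LQG cost has not been determined.

We determine it for open-loop stable time-invariant plants and QI patterns of delays and sparsity. The answer is governed by the growth rate $\lambda$ of the optimal infinite-horizon controller. First, if $\lambda>0$, a policy of large norm $\Gamma$ loses a constant amount of cost in every time window slightly longer than $(\log\Gamma)/\lambda$, and restarting the controller periodically matches this up to a constant factor. Second, for a single simple unstable pole we find the loss per window exactly: it is a squared structured distance to singularity. Third, gradient descent from zero needs a total stepsize of at least $e^{2\lambda N-o(N)}$ to reach a small fixed accuracy, and we match this exponent from suitable warm starts. In the convex coordinates the same problems take $O(\log N)$ gradient steps.

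Our tools come from operator theory. The exponential ill-conditioning of Toeplitz matrices with nonzero winding number is classical \cite{reichel}. What we need is the size of the smallest \emph{causal} perturbation that removes it. We find it by expressing a transmission coefficient as a determinant, in the spirit of Jost and Pais \cite{jost}. Other borrowed techniques are credited where they appear.

\emph{Paper structure:} Section~\ref{se:background} sets up the problem. Section~\ref{se:gain} proves the trade-off between gain and cost. Section~\ref{se:descent} treats gradient descent and gives an example. Section~\ref{se:conclusions} lists what remains open. The lemmas are proved in the Appendix.

\section{Background and Problem Statement}
\label{se:background}

After fixing notation, we state the gain-constrained problem and introduce the infinite-horizon controller that governs it.

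\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. We set $\NN=\{0,1,\dots\}$ and $[N]=\{0,\dots,N-1\}$. Matrices are divided into blocks $Y_{t,s}$ indexed by time. A matrix is \emph{causal} if it is block lower triangular, and \emph{decaying} if $\norm{Y_{t,s}}\le ce^{-\kappa|t-s|}$. The positive constants $c,\kappa$ may change from line to line. They never depend on $N$, and subscripts indicate dependence on parameters other than the problem data.

For an interval $\cI\subseteq\ZZ$, the \emph{section} $Y_\cI$ consists of the blocks with $t,s\in\cI$. It is padded with zeros when combined with larger matrices. On causal matrices, taking sections commutes with products and causal inverses. For $0<r\le1$ we put $Y^{(r)}_{t,s}=r^{t-s}Y_{t,s}$. This operation respects products, is a similarity on finite square matrices, and does not increase the Frobenius norm of a causal matrix.

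The variable $z$ stands for the unit \emph{delay}, and $Z$ is the corresponding shift, $(Zf)_t=f_{t-1}$. A transfer matrix $Y(z)=\sum_kY_kz^k$ is identified with the bi-infinite matrix $Y_{t,s}=Y_{t-s}$.

\subsection{Problem setup}
We take the model of \cite{source} with time-invariant data:
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad u_t\in\RR^m,\ y_t\in\RR^p .
\]
The variables $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_t\sim\mathcal N(0,\Sigma^w)$ and $v_t\sim\mathcal N(0,\Sigma^v)$ are independent, and $\Sigma^v\succ0$. The policy $u_t=\sum_{s\le t}\bK_{t,s}y_s$ has cost
\[
J(\bK)=\mathbb E\Big[\sum_{t=0}^{N-1}\big(x_t^\tp Mx_t+u_t^\tp Ru_t\big)+x_N^\tp M_fx_N\Big],\qquad M,M_f\succeq0,\quad R\succ0 .
\]
Actuator $a$ receives sensor $b$ with a delay $d_{a,b}\in\NN\cup\{\infty\}$, and at least one delay is finite. Let $\cK_\cI$ be the space of matrices on $\cI$ whose block $(t,s)$ has a zero in position $(a,b)$ whenever $t-s<d_{a,b}$. The admissible policies form $\cK=\cK_{[N]}$, and $\Pi$ is the orthogonal projection onto $\cK$. Sparsity patterns and centralized control are special cases. Put $G(z)=zC(I-zA)^{-1}B$ and $\bG=G_{[N]}$. The following is assumed throughout.

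\begin{assumption}
\label{as:main}
The matrix $A$ is Schur stable. For every $N$, the subspace $\cK$ is QI, that is, $\bK\bG\bK\in\cK$ for all $\bK\in\cK$.
\end{assumption}

Since $\cK$ is a sparsity subspace, it is then strongly QI: $\bK_1\bG\bK_2\in\cK$ for all $\bK_1,\bK_2\in\cK$ \cite{rotkowitz,source}. Let $J^\star=\min_{\cK}J$. We call $\cE(\bK)=J(\bK)-J^\star$ the \emph{excess} of $\bK$ and $\norm{\bK}$ its \emph{gain}. Our object of study is
\[
E_N(\Gamma)=\min\{\cE(\bK):\ \bK\in\cK,\ \norm{\bK}\le\Gamma\}.
\]

\subsection{Disturbance feedback and the stationary controller}
Under QI, the map $\bK\mapsto\bQ=\bK(I-\bG\bK)^{-1}$ is a bijection of $\cK$ \cite[Theorem~1]{source}, and
\begin{equation}
\label{eq:KQ}
\bK=(I+\bQ\bG)^{-1}\bQ,\qquad (I+\bQ\bG)^{-1}=I-\bK\bG .
\end{equation}
With $\Phi(z)=z(I-zA)^{-1}$, define
\[
U=\begin{bmatrix}M^{\frac12}\Phi B\\R^{\frac12}\end{bmatrix},\qquad
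V=\begin{bmatrix}C\Phi(\Sigma^w)^{\frac12}&(\Sigma^v)^{\frac12}\end{bmatrix},\qquad
H=\begin{bmatrix}M^{\frac12}\Phi(\Sigma^w)^{\frac12}&0\\0&0\end{bmatrix}.
\]
Then $J(\bK)=\norm{\bH+\bU\bQ\bV}_F^2$. Here $\bU$ is $U_{[N]}$ with the additional block row $(M_f^{1/2}A^{N-1-s}B)_s$, to which we assign time $N$. Likewise $\bV$ is $V_{[N]}$ with the additional block column $(CA^t(\Sigma_0+\mu_0\mu_0^\tp)^{1/2})_t$ at time $-1$, and $\bH$ is $H_{[N]}$ bordered by the corresponding row and column. All these matrices are decaying. Denoting the optimal pair by $\bK^\star,\bQ^\star$, we have
\begin{equation}
\label{eq:excess}
\cE(\bK)=\norm{\bU(\bQ-\bQ^\star)\bV}_F^2 .
\end{equation}
Because $R,\Sigma^v\succ0$, there are constants $c_\pm>0$ such that
\begin{equation}
\label{eq:equiv}
\text{both }\ \norm{\bU Y\bV}_F\ \text{ and }\ \norm{UYV}_F\ \text{ lie between }\ c_-\norm{Y}_F\ \text{ and }\ c_+\norm{Y}_F .
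\end{equation}

Let $Q^\infty(z)$ minimize the stationary cost $\norm{H+UQV}_{\mathcal H_2}^2$ subject to $Q_{a,b}\in z^{d_{a,b}}\mathcal H_2$, where $z^\infty=0$. It describes $\bQ^\star$ except near the two ends of the horizon.

\begin{lemma}
\label{le:turnpike}
The matrices $Q^\infty$ and $\bQ^\star$ are decaying, and $\bD=\bQ^\star-Q^\infty_{[N]}$ satisfies
\[
\sum_{0\le s\le t<N}e^{2\kappa\min(t,N-s)}\norm{\bD_{t,s}}_F^2\le c .
\]
\end{lemma}

In particular, $\cE(0)=O(N)$. Moreover $T=I+Q^\infty G$ is analytic near the closed unit disc, with $T(0)=I$. The optimal stationary controller is $K^\infty=T^{-1}Q^\infty$. Since $T^{-1}=I-K^\infty G$, its singularities in the closed disc are the zeros of $\det T$. Their reciprocals are the unstable and marginal poles in the usual sense.

\begin{definition}
The \emph{growth rate} of the problem is
\[
\lambda=\max\big(\{0\}\cup\{-\log|z|:\ |z|<1,\ \det T(z)=0\}\big).
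\]
\end{definition}

\section{The Cost of Bounding the Gain}
\label{se:gain}

We first estimate $E_N(\Gamma)$ whenever $\lambda>0$, and then compute its asymptotics for a single unstable pole.

\subsection{A two-sided law}

\begin{theorem}
\label{th:general}
Suppose that $\lambda>0$. There are constants $0<\gamma_-\le\gamma_+$ with the following property. For every $\delta\in(0,1)$ there is $\Gamma_0$ such that, for all $\Gamma\ge\Gamma_0$ and all $N$,
\begin{equation}
\label{eq:law}
\gamma_-\left\lfloor\frac{(1-\delta)\lambda N}{\log\Gamma}\right\rfloor\ \le\ E_N(\Gamma)\ \le\ \gamma_+\left\lfloor\frac{(1+\delta)\lambda N}{\log\Gamma}\right\rfloor .
\end{equation}
In particular, every policy with excess below $\gamma_-$ has gain at least $e^{\lambda N-o(N)}$.
\end{theorem}

The proof rests on four lemmas. The first bounds triangular inverses from above, and the second is a standard localization estimate \cite{cycon}.

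\begin{lemma}
\label{le:inverse}
\begin{enumerate}
\item Let $\lambda\ge0$, $\delta>0$ and $r=e^{-\lambda-\delta}$. Then $\norm{\bK^{(r)}}\le\exp(c_\delta(1+\cE(\bK)))$ for all $\bK\in\cK$.
\item Let $X$ be causal on a finite interval, with identity diagonal blocks and $\norm{X}\le\bar c$. Let $\cI\neq\emptyset$ be obtained by removing at most $w$ times from each end of the interval. Then $\norm{X^{-1}}\le c_{\bar c,w}\norm{X_\cI^{-1}}$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{le:local}
Let $\chi_j$ be scalar functions of time, acting by multiplication, with $\sum_j(\chi_j(t)-\chi_j(s))^2\le\omega^2(t-s)^2$. If $Y$ is decaying, then $\sum_j\norm{(\chi_jY-Y\chi_j)x}^2\le c\,\omega^2\norm{x}^2$ for all $x$.
\end{lemma}

The next lemma is the key step. Slowing the growth on a long window requires a perturbation whose cost does not tend to zero.

\begin{lemma}
\label{le:window}
Suppose that $\lambda>0$. There is $\gamma_0>0$ such that, for every $\delta\in(0,1)$, every interval $\cI$ of sufficiently large length $L$, and every $\Delta\in\cK_\cI$,
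\[
\norm{(T_\cI+\Delta G_\cI)^{-1}}\le e^{(1-\delta)\lambda L}\quad\Longrightarrow\quad\norm{U\Delta V}_F^2\ge\gamma_0 .
\]
\end{lemma}

The last lemma bounds the cost of erasing the controller's memory every $L$ steps.

\begin{lemma}
\label{le:restart}
Let $\lambda\ge0$ and let $L$ exceed a suitable constant. Divide $[N]$ into consecutive intervals of length $L$, the last possibly shorter, and let $\bK$ be the corresponding block diagonal part of $\bK^\star$. Then $\cE(\bK)\le c\lfloor N/L\rfloor$, and $\norm{\bK}\le c_\delta e^{(\lambda+\delta)L}$ for every $\delta>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:general}]
For the upper bound, apply Lemma~\ref{le:restart} with $L=\lceil\log\Gamma/((1+\delta)\lambda)\rceil$ and with $\delta\lambda/2$ in place of $\delta$. The resulting gain is at most $\Gamma$ when $\Gamma$ is large.

For the lower bound, let $\nu=\lfloor(1-\delta)\lambda N/\log\Gamma\rfloor$. We may assume $\nu\ge1$. The horizon contains disjoint intervals $\cI_1,\dots,\cI_\nu$ of length $L=\lfloor\log\Gamma/((1-\delta)\lambda)\rfloor$. Fix a large integer $w$, independent of $\Gamma$. Let $\chi_j$ vanish outside $\cI_j$ and on its first and last $w$ times. Let it equal one on the core $\cI_j'$ obtained by removing $2w$ times from each end, and interpolate linearly in between. Lemma~\ref{le:local} applies with $\omega=2/w$.

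Take $\bK\in\cK$ with $\norm{\bK}\le\Gamma$, and set
\[
\bY=\bQ-\bQ^\star,\qquad\Delta_j=\chi_j(\bY+\bD)\chi_j\in\cK_{\cI_j}.
\]
We claim that $\norm{U\Delta_jV}_F^2\ge\gamma_0$. If not, $\norm{\Delta_j}_F$ is bounded by a constant, by \eqref{eq:equiv}. The sections of $T+\Delta_jG$ and $I+\bQ\bG$ on $\cI_j'$ agree, and by \eqref{eq:KQ} their inverse has norm at most $1+c\Gamma$. Lemma~\ref{le:inverse} therefore gives
\[
\norm{(T_{\cI_j}+\Delta_jG_{\cI_j})^{-1}}\le c_w\Gamma\le e^{(1-\delta/2)\lambda L}
\]
for large $\Gamma$. This contradicts Lemma~\ref{le:window} and proves the claim.

It remains to add up the windows. We have
\[
U\chi_j\bY\chi_jV=\chi_jU\bY V\chi_j+(U\chi_j-\chi_jU)\bY\chi_jV+\chi_jU\bY(\chi_jV-V\chi_j).
\]
The squared Frobenius norms of the first terms sum to at most $\norm{U_{[N]}\bY V_{[N]}}_F^2\le\cE(\bK)$. By Lemma~\ref{le:local}, applied to the columns and rows of $\bY$, those of the other terms sum to at most $cw^{-2}\cE(\bK)$. Lemma~\ref{le:turnpike} gives $\sum_j\norm{\chi_j\bD\chi_j}_F^2\le ce^{-2\kappa w}$. Hence
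\begin{equation}
\label{eq:sum}
\sqrt{\nu\gamma_0}\le(1+c/w)\sqrt{\cE(\bK)}+ce^{-\kappa w}.
\end{equation}
Since $\nu\ge1$, a large enough $w$ yields the lower bound with any prescribed $\gamma_-\in(0,\gamma_0)$. The last assertion follows by taking $\Gamma=e^{(1-\delta)\lambda N}$.
\end{proof}

\subsection{The exact law for one unstable pole}

\begin{assumption}
\label{as:one}
Counting multiplicity, $\det T$ has exactly one zero $z_0$ in the closed unit disc, and $|z_0|<1$.
\end{assumption}

In this case $z_0$ is real, $|z_0|=e^{-\lambda}$, and $T$ is invertible on $\ell^2(\ZZ)$, although its inverse is not causal. The equation $Tf=0$ has a solution proportional to $z_0^{-t}$, which is the unstable mode of the controller. We look for the cheapest local change of the policy after which this mode dies out.

\begin{definition}
A \emph{reset} is a finitely supported $\Delta\in\cK_\ZZ$ such that $T+\Delta G$ has a nonzero null vector in $\ell^2(\ZZ)$. The \emph{reset cost} is
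\[
\gamma=\inf\{\norm{U\Delta V}_F^2:\ \Delta\text{ is a reset}\}.
\]
\end{definition}

\begin{theorem}
\label{th:exact}
Under Assumption~\ref{as:one} we have $0<\gamma<\infty$, and Theorem~\ref{th:general} holds with any constants $0<\gamma_-<\gamma<\gamma_+$. Consequently:
\begin{enumerate}
\item If $\alpha>0$ and $\lambda/\alpha$ is not an integer, then $\lim_{N\to\infty}E_N(e^{\alpha N})=\gamma\lfloor\lambda/\alpha\rfloor$.
\item If $\Gamma\to\infty$ and $\log\Gamma=o(N)$, then $E_N(\Gamma)=(1+o(1))\,\gamma\lambda N/\log\Gamma$.
\end{enumerate}
\end{theorem}

For instance, raising the permitted gain from $e^{0.51\lambda N}$ to $e^{0.99\lambda N}$ does not lower the cost in the limit. The proof requires sharper versions of Lemmas~\ref{le:window} and~\ref{le:restart}.

\begin{lemma}
\label{le:sharp}
Under Assumption~\ref{as:one}, Lemma~\ref{le:window} holds with every $\gamma_0\in(0,\gamma)$.
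\end{lemma}

Repeating a reset periodically need not bound the gain. Each reset turns an exponentially large signal into a decaying one, whose tail can excite the unstable mode again at the next reset. A small correction cancels this interaction.

\begin{lemma}
\label{le:chain}
Let Assumption~\ref{as:one} hold, let $\Delta\in\cK_{[\ell]}$ be a reset, and put $\Delta_j=Z^{jL}\Delta Z^{-jL}$. For all large $L$ there is $\Delta'\in\cK_\NN$, with $\norm{\Delta'}\to0$ as $L\to\infty$, such that for every $N'\ge1$:
\begin{enumerate}
\item $\Delta'_{[N']}$ has at most $\#\{j\ge1:jL<N'\}$ nonzero columns;
\item the matrix $X=\big(T+\sum_{j\ge1}\Delta_jG+\Delta'G\big)_\NN$ satisfies $\norm{X_{[N']}^{-1}}\le c_\Delta e^{\lambda L}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Invertibility of $T$ and \eqref{eq:equiv} give $\gamma>0$. By Lemma~\ref{le:sharp} and \eqref{eq:sum}, the lower bound in \eqref{eq:law} holds for every $\gamma_-<\gamma$. Comparing it with the upper bound of Theorem~\ref{th:general} as $N\to\infty$ shows that $\gamma<\infty$.

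Now let $\gamma_+>\gamma$ and choose a reset with $\norm{U\Delta V}_F^2<\gamma_+$. After a shift, $\Delta\in\cK_{[\ell]}$. Put
\[
L=\left\lceil\frac{\log\Gamma}{(1+\delta)\lambda}\right\rceil,\qquad\nu=\left\lfloor\frac{(1+\delta)\lambda N}{\log\Gamma}\right\rfloor .
\]
If $\nu=0$, then $E_N(\Gamma)=0$ by Theorem~\ref{th:general}, so assume $\nu\ge1$. Fix $w>\ell$ and let $\cI=\{w,\dots,N-w-1\}$, which is nonempty for large $\Gamma$. Define
\[
\bY=\sum_{j\ge1:\ jL<N-2w}Z^w\Delta_jZ^{-w},\qquad
\bQ=\bQ^\star-\bD_\cI+\bY+(Z^w\Delta'Z^{-w})_\cI\in\cK .
\]
The sum has at most $\nu$ terms, and $\norm{\bQ}\le c_\Delta$. The section $(I+\bQ\bG)_\cI$ is a shifted copy of $X_{[N-2w]}$. By Lemmas~\ref{le:inverse} and~\ref{le:chain} and by \eqref{eq:KQ}, the associated policy satisfies $\norm{\bK}\le c_{\Delta,w}e^{\lambda L}\le\Gamma$ for large $\Gamma$.

The inner product of $U\Delta_iV$ and $U\Delta_jV$ is $O(e^{-\kappa|i-j|L})$. Thus $\norm{U\bY V}_F^2\le\nu(\norm{U\Delta V}_F^2+o(1))$ as $L\to\infty$. The additional row of $\bU$ and column of $\bV$ add at most $c_\Delta e^{-\kappa w}$ to $\norm{\bU\bY\bV}_F$. Also $\norm{\bD_\cI}_F\le ce^{-\kappa w}$, and the last term of $\bQ$ has Frobenius norm $o(1)\sqrt\nu$. By \eqref{eq:excess} and \eqref{eq:equiv},
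\[
\sqrt{\cE(\bK)}\le\sqrt\nu\,\big(\norm{U\Delta V}_F+o(1)\big)+c_\Delta e^{-\kappa w}.
\]
Choosing first $w$ and then $\Gamma_0$ large gives $\cE(\bK)\le\gamma_+\nu$. The two limits follow on letting $\delta\to0$ and $\gamma_\pm\to\gamma$.
\end{proof}

\section{The Running Time of Gradient Descent Given QI}
\label{se:descent}

We now turn to the iteration of \cite{source},
\begin{equation}
\label{eq:GD}
\bK_{k+1}=\bK_k-\eta_k\Pi\nabla J(\bK_k),\qquad\eta_k>0,\qquad\bK_0\in\cK .
\end{equation}
Of the two Wolfe conditions imposed there we only need sufficient decrease, with a fixed $c_1\in(0,1)$:
\begin{equation}
\label{eq:armijo}
J(\bK_{k+1})\le J(\bK_k)-c_1\eta_k\norm{\Pi\nabla J(\bK_k)}_F^2 .
\end{equation}
Let $\tau_k=\sum_{i<k}\eta_i$ be the total stepsize.

\subsection{Lower and upper bounds}

\begin{theorem}
\label{th:GD}
Consider \eqref{eq:GD}--\eqref{eq:armijo} with $\cE(\bK_0)=O(N)$ and $\norm{\bK_0}\le e^{o(N)}$, for instance $\bK_0=0$. Fix $\epsilon>0$.
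\begin{enumerate}
\item For every $k$, we have $\cE(\bK_k)\ge E_N\big(\norm{\bK_0}+\sqrt{\tau_k\cE(\bK_0)/c_1}\big)$.
\item Let $\lambda>0$ and $\epsilon<\gamma_-$. If $\cE(\bK_k)\le\epsilon$, then $\tau_k\ge e^{2\lambda N-o(N)}$. Under Assumption~\ref{as:one} this holds for every $\epsilon<\gamma$.
\item Let $\lambda\ge0$. If $\cE(\bK_k)>\epsilon$, then $\tau_k\le e^{O(N)}$. If in addition $\cE(\bK_0)=o(N)$, then $\tau_k\le e^{2\lambda N+o(N)}$.
\end{enumerate}
\end{theorem}

The third statement uses a gradient dominance inequality whose dependence on the horizon is explicit.

\begin{lemma}
\label{le:PL}
For all $\delta>0$ and $\bK\in\cK$,
\begin{equation}
\label{eq:PL}
\norm{\Pi\nabla J(\bK)}_F^2\ge\exp\big(-2(\lambda+\delta)N-c_\delta(1+\cE(\bK))\big)\,\cE(\bK).
\end{equation}
If $\cE(\bK)=O(N)$, then $\norm{\Pi\nabla J(\bK)}_F=O(N^{3/2})$, and every stepsize below a suitable constant times $N^{-2}$ satisfies \eqref{eq:armijo}.
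\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:GD}]
The Cauchy--Schwarz inequality and \eqref{eq:armijo} give
\begin{equation}
\label{eq:travel}
\norm{\bK_k-\bK_0}_F^2\le\tau_k\sum_{i<k}\eta_i\norm{\Pi\nabla J(\bK_i)}_F^2\le\tau_k\,\cE(\bK_0)/c_1 .
\end{equation}
This proves the first statement. For the second, Theorems~\ref{th:general} and~\ref{th:exact} give $\norm{\bK_k}\ge e^{\lambda N-o(N)}$, and we use \eqref{eq:travel} again. For the third, let $\mu$ be the exponential factor in \eqref{eq:PL} evaluated at $\bK_0$. The excess is nonincreasing, so \eqref{eq:armijo} yields $\cE(\bK_k)\le e^{-c_1\mu\tau_k}\cE(\bK_0)$. Hence $\tau_k\le(c_1\mu)^{-1}\log(\cE(\bK_0)/\epsilon)$. Both bounds follow, since $\delta>0$ is arbitrary.
\end{proof}

\begin{corollary}
\label{co:iterations}
In Theorem~\ref{th:GD}, let all stepsizes lie between $e^{-o(N)}$ and $e^{o(N)}$, and let $k_\epsilon$ be the first $k$ with $\cE(\bK_k)\le\epsilon$. If $\lambda>0$ and $\epsilon<\gamma_-$, then
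\[
e^{2\lambda N-o(N)}\le k_\epsilon\le e^{O(N)},
\]
and $k_\epsilon=e^{2\lambda N+o(N)}$ when $\cE(\bK_0)=o(N)$. If $\lambda=0$ and $\cE(\bK_0)=o(N)$, then $k_\epsilon\le e^{o(N)}$.
\end{corollary}

\begin{proof}
We have $ke^{-o(N)}\le\tau_k\le ke^{o(N)}$. Apply Theorem~\ref{th:GD} at $k_\epsilon$ and at earlier iterations.
\end{proof}

By Lemma~\ref{le:PL}, the corollary covers small constant stepsizes of order $N^{-2}$ and backtracking from a fixed trial step. Warm starts with excess $o(N)$ and subexponential gain exist: take $L=\lceil\sqrt N\rceil$ in Lemma~\ref{le:restart}.

\begin{remark}
Let $\lambda>0$ and $\bK_0=0$. If $\tau_k$ is polynomial in $N$, the remaining excess is at least of order $N/\log N$. Moreover, a gradient dominance constant on the sublevel set of $\bK_0$, of the kind used in \cite{learning}, cannot exceed $e^{-2\lambda N+o(N)}$. Otherwise the proof of the third statement would contradict the second. In contrast, \eqref{eq:equiv} bounds the condition number in the $\bQ$ coordinates uniformly in $N$, so $O(\log(N/\epsilon))$ gradient steps suffice there.
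\end{remark}

\subsection{Unrestricted stepsizes}
A line search might try to avoid Corollary~\ref{co:iterations} by using exponentially large stepsizes. Random errors in the gradient rule this out, unless they are exponentially small.

\begin{proposition}
\label{pr:noise}
Let $\lambda>0$, $\epsilon<\gamma_-$ and $\sigma\in(0,1]$, and let $\bK_0$ be as in Theorem~\ref{th:GD}. Consider
\[
\bK_{k+1}=\bK_k-\eta_k\big(\Pi\nabla J(\bK_k)+\sigma\xi_k\big),
\]
where $\xi_k$ is standard Gaussian on $\cK$ and independent of the past. The stepsize may depend on the past and on $\xi_k$ in any way that ensures $J(\bK_{k+1})\le J(\bK_0)$. Then $k_\epsilon\ge\sigma e^{\lambda N-o(N)}$ with probability tending to one as $N\to\infty$.
\end{proposition}

\begin{proof}
Let $d_0$ be the smallest delay, and let $P$ project onto the admissible entries with $t-s=d_0$. There are at least $N-d_0$ of them. The matrix $\bQ-\bK=\bQ\bG\bK$ vanishes at lags up to $2d_0$. Hence $\norm{P\bK_k}_F=\norm{P\bQ_k}_F=O(\sqrt N)$.

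Given the past, the probability that $\norm{P(\nabla J(\bK_k)+\sigma\xi_k)}_F<\sigma$ is at most the volume of the unit ball in the range of $P$. This is superexponentially small in $N$, and so is the probability that $\norm{\xi_k}_F>N^2$. With probability tending to one, neither event occurs in the first $e^{\lambda N}$ iterations. In those iterations $|\eta_k|=O(\sqrt N/\sigma)$, so by Lemma~\ref{le:PL} each step has length $O(N^{5/2}/\sigma)$. By Theorem~\ref{th:general}, the distance to be covered is at least $e^{\lambda N-o(N)}$.
\end{proof}

\subsection{Example}
Consider cancelling a white disturbance with a sensor that also picks up an echo of the actuator:
\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0&8\end{bmatrix}.
\]
Take $\Sigma_0=\Sigma^w=\operatorname{diag}(1,0,0)$, $\mu_0=0$, $M=M_f=\operatorname{diag}(0,1,0)$ and $R=\Sigma^v=1$, and allow all causal policies. Then $G(z)=8z$ and
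\[
J=\tfrac34N+4\norm{\bQ+\tfrac14I}_F^2 .
\]
The optimal controller is $u_t=2u_{t-1}-y_t/4$. We have $T(z)=1-2z$, so Assumption~\ref{as:one} holds with $\lambda=\log2$. For a prescribed null vector $f$, the cheapest reset is found row by row by least squares. This gives
\[
\gamma=\frac1{16}\inf_f\sum_{t\in\ZZ}\frac{(f_t-2f_{t-1})^2}{\sum_{s<t}f_s^2},
\]
where $f_t=2^t$ for all sufficiently negative $t$ and $f_t=0$ for all sufficiently positive $t$. Since $\norm{(I-2Z)f}\ge\norm f$, we have $\gamma\ge1/16$. Truncating $2^t$ at $t=0$ shows $\gamma\le3/16$.

The obstruction is already severe at moderate horizons. Suppose $N\ge2$ and $\cE(\bK)\le1/64$. Then $I+\bQ\bG=I-2Z+Y$, where $Z$ is now the finite shift and $\norm Y_F\le1/2$. By \eqref{eq:KQ} and Cramer's rule,
\[
8|\bK_{N-1,1}|=2^{N-1}\big|\det\big(I-(2I-Z^\tp)^{-1}Y'\big)\big|,
\]
where $Y'$ is $Y$ without its first row and last column. The matrix $(2I-Z^\tp)^{-1}$ has operator norm at most $1$ and Frobenius norm at most $\sqrt{N/3}$. Also $|\det(I-F)|\ge\exp(-|\operatorname{tr}F|-\norm F_F^2)$ whenever $\norm F_F\le1/2$. Therefore
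\[
|\bK_{N-1,1}|\ge2^{N-4}\exp\big(-\sqrt{N/12}-1/4\big).
\]
For $N=50$ this exceeds $7\cdot10^{12}$, while $\cE(0)=12.5$. By \eqref{eq:travel}, gradient descent from zero with $c_1=10^{-4}$ and $\eta_k\le1$ needs more than $10^{20}$ iterations to reach excess $1/64$.

\section{Conclusions}
\label{se:conclusions}
For stable time-invariant plants with QI delay and sparsity patterns, an exponentially unstable optimal controller forces all nearly optimal output-history policies to be exponentially large. We have found the cost of bounding their gain up to constant factors, and asymptotically exactly for a single simple unstable pole. On such problems, gradient descent from zero with sufficient decrease and subexponential stepsizes takes exponential time, although every stationary point is optimal. The obstruction lies in the coordinates: in our example, a policy that may use its previous input needs only two small coefficients.

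Several cases are not settled here. We do not know the exact constant for several unstable poles, including a complex pair, and we have not treated unstable plants. Starting from zero, the exact exponent of the running time is open, even when $\lambda=0$. For exact gradients combined with exponentially large stepsizes, our lower bound concerns the total stepsize and not the number of iterations.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{le:turnpike}}
We use the weighting argument of Combes and Thomas \cite{combes}. Let $\mathcal L\succeq c_-^2I$ be a matrix indexed by points of $\ZZ$ or $\ZZ^2$, with boundedly many indices per point, whose entries decay exponentially with distance. If $\varphi$ is bounded and $1$-Lipschitz, the Schur test gives $\norm{e^{\kappa\varphi}\mathcal Le^{-\kappa\varphi}-\mathcal L}=O(\kappa)$ as $\kappa\to0$, uniformly in $\varphi$. Hence, for small $\kappa$,
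\begin{equation}
\label{eq:CT}
\norm{e^{\kappa\varphi}x}\le2c_-^{-2}\norm{e^{\kappa\varphi}\mathcal Lx}.
\end{equation}

The stationary normal equations say that the admissible entries of $U^\tp(H+UQ^\infty V)V^\tp$ vanish. They form a system of the above type for the coefficients $Q^\infty_k$, with exponentially decaying right-hand side. Taking $\varphi(k)=\min(k,k_0)$ and letting $k_0\to\infty$ shows that $Q^\infty$ is decaying.

The finite-horizon normal equations read
\[
\Pi(\bU^\tp\bU\bD\bV\bV^\tp)=-\Pi\big(\bU^\tp(\bH+\bU Q^\infty_{[N]}\bV)\bV^\tp\big).
\]
Expand the block $(t,s)$ on the right, $s\le t$, as a sum over chains of intermediate times. Each term decays exponentially in the total length of its chain. Chains inside $[N]$ contribute as in the stationary equations, whose total is zero. In either expansion, a chain that leaves $[N]$ has length at least $\min(t+s,2N-t-s)\ge\varphi(t,s):=\min(t,N-s)$. So the right-hand side decays exponentially in $\varphi$. Only $O(k+1)$ pairs $s\le t$ have $\varphi(t,s)=k$, and \eqref{eq:CT} gives the bound on $\bD$. Since $\varphi(t,s)\ge t-s$, the matrices $\bD$ and $\bQ^\star$ are decaying.

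\subsection*{Proof of Lemma~\ref{le:inverse}}
1) We recall an inequality of Carleman's type \cite{carleman}. If $Y$ is strictly triangular, the singular values $\sigma_i$ of $I+Y$ satisfy $\prod_i\sigma_i=1$ and $\sum_i(\sigma_i^2-1)=\norm Y_F^2$. Applying $\sigma^2\le e^{\sigma^2-1}$ to all but the smallest gives
\[
\norm{(I+Y)^{-1}}^2\le\exp(1+\norm Y_F^2).
\]
The function $T(rz)^{-1}$ is analytic near the closed disc, so $\norm{(T_{[N]}^{(r)})^{-1}}\le c_\delta$. Write
\[
(I+\bQ\bG)^{(r)}=T^{(r)}_{[N]}(I+Y),\qquad Y=(T^{(r)}_{[N]})^{-1}(\bQ-\bQ^\star+\bD)^{(r)}\bG^{(r)} .
\]
Then $Y$ is strictly triangular and $\norm Y_F^2\le c_\delta(1+\cE(\bK))$. Also $\norm{\bQ^{(r)}}\le c(1+\sqrt{\cE(\bK)})$. The claim follows from \eqref{eq:KQ}.

2) View $X$ as a triangular matrix with three diagonal blocks, the middle one being $X_\cI$. The outer blocks have inverses bounded by $c_{\bar c,w}$, by a finite Neumann series. Each term in the block formula for $X^{-1}$ contains $X_\cI^{-1}$ at most once, and $\norm{X_\cI^{-1}}\ge1$.

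\subsection*{Proof of Lemma~\ref{le:local}}
By Minkowski's inequality,
\[
\Big(\sum_j\norm{((\chi_jY-Y\chi_j)x)_t}^2\Big)^{1/2}\le c\,\omega\sum_s|t-s|e^{-\kappa|t-s|}\norm{x_s}.
\]
Now apply Young's convolution inequality.

\subsection*{Proof of Lemma~\ref{le:window}}
Choose $r\in(e^{-\lambda},1]$ so that $\det T$ has no zero with $e^{-\lambda}<|z|\le r$. Under Assumption~\ref{as:one}, take $r=1$. Let $W$ and $\Psi$ be the bi-infinite matrices of the Laurent expansions of $T^{-1}$ and $GT^{-1}$ on $|z|=r$. Then $W^{(r)}$ and $\Psi^{(r)}$ are bounded. We may take $\cI=[L]$. Put
\[
X=T_\cI+\Delta G_\cI,\qquad\cD(\Delta)=\det(I+\Delta\Psi_\cI).
\]
Suppose that $\norm{X^{-1}}\le e^{(1-\delta)\lambda L}$ and $\norm{U\Delta V}_F^2<\gamma_0$. In particular $\norm\Delta_F$ is bounded. We estimate $\cD(\Delta)$ from both sides.

\emph{Step 1: the unstable part.} For $k\in\ZZ$, the $k$-th Taylor coefficient of $T^{-1}$ at the origin, which is zero for $k<0$, equals $W_k+\Theta_k$, where
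\begin{equation}
\label{eq:Theta}
\Theta_k=-\sum_{|\zeta|=e^{-\lambda}}\operatorname*{Res}_{z=\zeta}\,T(z)^{-1}z^{-k-1}.
\end{equation}
This is a nonzero exponential polynomial in $k$. It has a minimal realization $\Theta_k=\hat C\hat A^k\hat B$, $k\in\ZZ$, of some order $n_0\ge1$, and all eigenvalues of $\hat A$ have modulus $e^\lambda$. By \eqref{eq:Theta}, the convolution of $\Theta$ with $T$ on either side vanishes. By minimality,
\begin{equation}
\label{eq:null}
\sum_{k\ge0}T_k\hat C\hat A^{-k}=0,\qquad\sum_{k\ge0}\hat A^{-k}\hat BT_k=0 .
\end{equation}
Let $\mathcal O$ be the block column $(\hat C\hat A^t)_{t\in\cI}$ and $\mathcal R$ the block row $(\hat A^{-s}\hat B)_{s\in\cI}$. Let $F$ be the block column with $F_t=\sum_{k>t}G_k\hat C\hat A^{t-k}$, $t\in\cI$. Then
\[
W_\cI=T_\cI^{-1}-\mathcal O\mathcal R,\qquad\Psi_\cI=G_\cI T_\cI^{-1}-(G_\cI\mathcal O+F)\mathcal R .
\]

\emph{Step 2: the determinant is exponentially small.} We have
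\[
I+\Delta\Psi_\cI=XT_\cI^{-1}-\big((X-T_\cI)\mathcal O+\Delta F\big)\mathcal R .
\]
Causality gives $\det X=\det T_\cI=1$. By Sylvester's identity, $\cD(\Delta)=\det S$ for the $n_0\times n_0$ matrix
\[
S=I-\mathcal RT_\cI\mathcal O+\mathcal RT_\cI X^{-1}(T_\cI\mathcal O-\Delta F).
\]
By \eqref{eq:null},
\[
(T_\cI\mathcal O)_t=-\sum_{k>t}T_k\hat C\hat A^{t-k},\qquad(\hat A^L\mathcal RT_\cI)_s=-\sum_{t\ge L}\hat A^{L-t}\hat BT_{t-s}.
\]
Thus $T_\cI\mathcal O$, $\hat A^L\mathcal RT_\cI$ and $F$ are bounded uniformly in $L$. Next, $\mathcal O(I-\mathcal RT_\cI\mathcal O)=W_\cI T_\cI\mathcal O$ has norm at most $cr^{-L}$. Observability, applied to the last $n_0$ block rows of $\mathcal O$, gives $\norm{\hat A^L(I-\mathcal RT_\cI\mathcal O)}\le cr^{-L}$. Altogether $\norm{\hat A^LS}\le c_{\gamma_0}(r^{-L}+\norm{X^{-1}})$. Since $|\det\hat A|=e^{n_0\lambda}$ and $r^{-1}<e^\lambda$, for large $L$ we obtain
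\begin{equation}
\label{eq:small}
|\cD(\Delta)|\le\big(c_{\gamma_0}e^{-\lambda L}(r^{-L}+\norm{X^{-1}})\big)^{n_0}\le e^{-\kappa_\delta L}.
\end{equation}
This holds for every fixed $\gamma_0$.

\emph{Step 3: a lower bound.} The matrix $\Delta\Psi_\cI$ is similar to $\Delta^{(r)}\Psi_\cI^{(r)}$. By Schur's inequality and \eqref{eq:equiv}, its eigenvalues $\mu_1,\dots,\mu_{mL}$ satisfy
\begin{equation}
\label{eq:schur}
\sum_i|\mu_i|^2\le c_0\gamma_0,\qquad c_0=\norm{\Psi^{(r)}}^2/c_-^2 .
\end{equation}
Choose $\gamma_0=1/(4c_0)$. Then $|\mu_i|\le1/2$, and $|\cD(\Delta)|\ge\exp(-2\sum_i|\mu_i|)\ge e^{-\sqrt{mL}}$. This contradicts \eqref{eq:small} for large $L$.

\subsection*{Proof of Lemma~\ref{le:restart}}
Lemma~\ref{le:inverse} gives $\norm{\bK^\star_{t,s}}\le c_\delta e^{(\lambda+\delta)(t-s)}$. Summing over lags below $L$ bounds the gain.

Let $\bQ_d$ and $\bG_d$ be the block diagonal parts of $\bQ^\star$ and $\bG$, and let $\bG_o=\bG-\bG_d$. Then $\bK=\bQ_d(I+\bG_d\bQ_d)^{-1}$, and so $\bQ=\bQ_d(I-\bG_o\bQ_d)^{-1}$. The matrix $(\bG_o\bQ_d)^2$ is decaying, uniformly in $L$. Its block $(t,s)$ vanishes unless two cuts separate $s$ from $t$, which requires $t-s>L$. Its norm is therefore at most $1/2$ for large $L$, and $\norm{(I-\bG_o\bQ_d)^{-1}}\le c$. It follows that
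\[
\norm{\bQ-\bQ^\star}_F\le c\norm{\bG_o}_F+\norm{\bQ_d-\bQ^\star}_F .
\]
At most $k\lfloor N/L\rfloor$ blocks of lag $k$ cross a cut. Since $\bG$ and $\bQ^\star$ are decaying, both terms are at most $c\lfloor N/L\rfloor^{1/2}$.

\subsection*{Proof of Lemma~\ref{le:sharp}}
We keep the notation and the contradiction hypothesis from the proof of Lemma~\ref{le:window}, now with $r=1$ and any $\gamma_0<\gamma$. Both \eqref{eq:small} and \eqref{eq:schur} remain valid. For $\tilde\Delta\in\cK_\cI$ we have $T+\tilde\Delta G=(I+\tilde\Delta\Psi)T$ on $\ell^2(\ZZ)$. Thus $\tilde\Delta$ is a reset exactly when $\cD(\tilde\Delta)=0$.

Put $q=mL$ and $\phi(\theta)=\cD(\operatorname{diag}(\theta)\Delta)$ for $\theta\in\RR^q$. Scaling rows preserves $\cK_\cI$, and $\phi$ is real and affine in each coordinate. Fix $\vartheta\in(0,1)$ with $(1+\vartheta c_+/c_-)^2\gamma_0<\gamma$. By \eqref{eq:equiv}, no $\theta\in[1-\vartheta,1+\vartheta]^q$ yields a reset. Hence $\phi$ has constant sign on this cube. Interpolation from its vertices gives
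\[
\phi\big((1+\vartheta y)\mathbf 1\big)=2^{-q}\sum_{\varsigma\in\{\pm1\}^q}\phi(\mathbf 1+\vartheta\varsigma)\prod_{i=1}^q(1+\varsigma_iy).
\]
For $0\le y\le1/q$ the products lie in $[0,e]$. Comparing with $y=0$, we find
\begin{equation}
\label{eq:harnack}
|\cD(\zeta\Delta)|\le e\,|\cD(\Delta)|\qquad\text{for all }\zeta\in[1,1+\vartheta/q].
\end{equation}

On the other hand, $\cD(\zeta\Delta)=\prod_i(1+\zeta\mu_i)$. By \eqref{eq:schur}, the number $n_1$ of eigenvalues with $|\mu_i|>1/4$ is at most $16c_0\gamma_0$. Choose $\zeta\in[1,1+\vartheta/q]$ at distance at least $\vartheta/(2q(n_1+1))$ from the corresponding points $-1/\mu_i$. Each of these $n_1$ factors then has modulus at least $\vartheta/(8q(n_1+1))$. The remaining factors have a product of modulus at least $\exp(-4\sum_i|\mu_i|)\ge\exp(-4\sqrt{qc_0\gamma_0})$. By \eqref{eq:harnack}, $|\cD(\Delta)|\ge e^{-O(\sqrt L)}$, which contradicts \eqref{eq:small}.

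\subsection*{Proof of Lemma~\ref{le:chain}}
Constants may depend on $\Delta$, and $o(1)$ refers to $L\to\infty$. We border the operator with one column per reset, as in a Grushin problem \cite{sjostrand}, and then construct preimages of these columns.

\emph{Step 1: one reset.} As the zero $z_0$ is simple, the right and left kernels of $T(z_0)$ are spanned by real vectors $\hat u$ and $\hat v$. Jacobi's formula gives $\hat v^\tp T'(z_0)\hat u\ne0$. After scaling $\hat v$, we have $\Theta_k=z_0^{-k}\hat u\hat v^\tp$ in \eqref{eq:Theta}. So the inverse $W$ of $T$ on $\ell^2(\ZZ)$, which is decaying, satisfies
\begin{equation}
\label{eq:anti}
W_{t,s}=-z_0^{s-t}\hat u\hat v^\tp\qquad(t<s).
\end{equation}
Let $X_0=T+\Delta G$ and let $f\ne0$ be a null vector. Then $f=-W\Delta Gf$ decays exponentially in both directions. By \eqref{eq:anti}, it is a multiple of $z_0^{-t}\hat u$ for $t<0$. The multiple is nonzero, since otherwise forward substitution would give $f=0$. We normalize it to one. In the same way, every nonzero $g\in\ker X_0^\tp$ is a nonzero multiple of $z_0^s\hat v$ for $s\ge\ell$.

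Let $h$ be the coefficient sequence of $h(z)=T(z)\hat u/(1-z/z_0)$. It is supported on $\NN$ and decays exponentially. Moreover,
\begin{equation}
\label{eq:pair}
\sum_{s\ge0}z_0^s\hat v^\tp h_s=-z_0\hat v^\tp T'(z_0)\hat u\neq0 .
\end{equation}
Thus no nonzero element of $\ker X_0^\tp$ is orthogonal to $Z^\ell h$. As a finite-rank perturbation of $T$, the operator $X_0$ is Fredholm. Hence
\begin{equation}
\label{eq:coercive}
\norm x^2\le c\big(\norm{X_0^\tp x}^2+\langle Z^\ell h,x\rangle^2\big),\qquad x\in\ell^2(\ZZ).
\end{equation}
The same inequality holds on $\ell^2(\NN)$ with $T_\NN$ in place of $X_0$. Indeed, for $x$ supported on $\NN$, the identity $x=W^\tp T^\tp x$ and \eqref{eq:anti} show that $x$ is within $c\norm{T_\NN^\tp x}$ of a multiple of $(z_0^s\hat v)_{s\ge0}$. That multiple is controlled by \eqref{eq:pair}.

\emph{Step 2: many resets.} Let $\bar X=(T+\sum_{j\ge1}\Delta_jG)_\NN$, which is decaying uniformly in $L$. Let $\mathsf H$ have the columns $h_j=Z^{jL+\ell}h$, $j\ge0$. Choose $\chi_j$, $j\ge0$, with $\sum_j\chi_j^2=1$ on $\NN$, equal to one within distance $L/3$ of $jL$ and to zero beyond distance $2L/3$. With sine and cosine transitions, Lemma~\ref{le:local} applies with $\omega=O(1/L)$.

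For $x\in\ell^2(\NN)$ and large $L$, the vector $\chi_jx$ vanishes on the rows of every $\Delta_i$ with $i\ne j$. For $j\ge1$, we apply the shift of \eqref{eq:coercive} to $\chi_jx$. Discarding the entries of $(T+\Delta_jG)^\tp\chi_jx$ at negative times causes an error $o(1)\norm{\chi_jx}$, which we absorb. For $j=0$ we use the version for $T_\NN$. In all cases,
\[
\norm{\chi_jx}^2\le c\big(\norm{\bar X^\tp\chi_jx}^2+\langle\chi_jh_j,x\rangle^2\big).
\]
The matrix with columns $(1-\chi_j)h_j$ has norm $o(1)$, by the Schur test. Summing over $j$ and using Lemma~\ref{le:local}, we get for large $L$
\begin{equation}
\label{eq:border}
\norm x^2\le c\big(\norm{\bar X^\tp x}^2+\norm{\mathsf H^\tp x}^2\big).
\end{equation}

\emph{Step 3: approximate preimages.} Split $f=f^-+f^+$, where $f^-$ is supported on $t<\ell-L$ and $f^+$ on $t\ge\ell-L$. Since $T(z_0)\hat u=0$, we have $Tf^-=-z_0^{L-\ell}Z^{\ell-L}h$. Put $f_j=Z^{jL}f^+$ for $j\ge1$. This signal starts at time $(j-1)L+\ell$, so $\Delta_iGf_j=0$ for $i<j$. From $X_0f^+=-X_0f^-$ we obtain
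\[
\bar Xf_j=z_0^{L-\ell}h_{j-1}+\rho_j,\qquad\rho_j=-Z^{jL}\Delta Gf^-+\sum_{i>j}\Delta_iGf_j .
\]
The residual $\rho_j$ is supported on the intervals $iL+[\ell]$ with $i\ge j$. Its part on the $i$-th interval has norm at most $ce^{-\kappa L\max(1,i-j)}$. Let $\mathsf F$ and $\mathsf R$ have the columns $f_j$ and $\rho_j$. By the Schur test,
\begin{equation}
\label{eq:approx}
\bar X\mathsf F=z_0^{L-\ell}\mathsf H+\mathsf R,\qquad\norm{\mathsf F}\le c,\qquad\norm{\mathsf R}=o(1).
\end{equation}

\emph{Step 4: an admissible correction.} For a sensor $b$, let $\mathcal A_b\subseteq\RR^m$ be spanned by the coordinates $a$ with $d_{a,b}<\infty$. By strong QI, $YG$ maps $\mathcal A_b$-valued signals to $\mathcal A_b$-valued signals for every admissible $Y$. In particular, $\mathcal A_b$ is invariant under $T(z_0)$.

Put $\hat y=G(z_0)\hat u$. Then $\hat u=-Q^\infty(z_0)\hat y$ lies in the sum of the spaces $\mathcal A_b$ with $\hat y_b\ne0$. If $T(z_0)$ were invertible on each of them, it would be surjective on their sum, hence injective there. This is impossible, as $T(z_0)\hat u=0$. Since the kernel is one-dimensional, we can therefore fix $b$ with $\hat y_b\ne0$ and $\hat u\in\mathcal A_b$. The recursion $f=-(Q^\infty+\Delta)Gf$ shows that $f$ is $\mathcal A_b$-valued. So is every $\rho_j$.

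Let $d$ be the largest finite delay, and let $\mathsf P$ extract from an output signal the values of sensor $b$ at the times $iL-d$, $i\ge1$. The matrix $\mathsf B=\mathsf PG\mathsf F$ is lower triangular. Since $(Gf)_{-d}=z_0^d\hat y$, we have $\mathsf B=z_0^d\hat y_bI+o(1)$ in norm. Define
\[
\Delta'=-\mathsf R\mathsf B^{-1}\mathsf P .
\]
Its nonzero columns belong to sensor $b$ at the times $iL-d$. The $i$-th of them is a combination of the $\rho_j$ with $j\ge i$, so it is $\mathcal A_b$-valued and supported on $t\ge iL$. Hence $\Delta'\in\cK_\NN$, $\norm{\Delta'}=o(1)$, and the first statement holds.

By \eqref{eq:approx}, the operator $X=\bar X+\Delta'G_\NN$ satisfies $X\mathsf F=z_0^{L-\ell}\mathsf H$ exactly. Inequality \eqref{eq:border} persists with $X$ in place of $\bar X$. Thus every $y\in\ell^2(\NN)$ can be written as
\[
y=Xx+\mathsf H\beta=X\big(x+z_0^{\ell-L}\mathsf F\beta\big),\qquad\norm x+\norm\beta\le c\norm y .
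\]
So $y$ has a preimage of norm at most $ce^{\lambda L}\norm y$. Because $X$ is causal, truncating the preimage to $[N']$ proves the second statement.

\subsection*{Proof of Lemma~\ref{le:PL}}
Put $X=I+\bQ\bG$ and $X'=I+\bG\bQ$. For $\Omega\in\cK$,
\begin{equation}
\label{eq:increment}
\bQ(\bK+\Omega)-\bQ(\bK)=X\Omega(I-\bG X\Omega)^{-1}X' .
\end{equation}
Take $\Omega=(I-\bK\bG)(\bQ-\bQ^\star)(I-\bG\bK)$, which lies in $\cK$ by strong QI. Then $X\Omega X'=\bQ-\bQ^\star$, so \eqref{eq:excess} gives $\langle\Pi\nabla J(\bK),\Omega\rangle=2\cE(\bK)$. With $r=e^{-\lambda-\delta}$, Lemma~\ref{le:inverse} yields
\[
\norm\Omega_F\le r^{-N}\norm{\Omega^{(r)}}_F\le\exp\big((\lambda+\delta)N+c_\delta(1+\cE(\bK))\big)\sqrt{\cE(\bK)} .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:PL}.

If $\cE(\bK)=O(N)$, then $\norm{\bQ-\bQ^\star}_F$, $\norm X$ and $\norm{X'}$ are all $O(\sqrt N)$. By \eqref{eq:excess} and \eqref{eq:increment}, the projected gradient has norm $O(N^{3/2})$. For every $\Omega\in\cK$ with $\norm\Omega_F$ below a small constant times $N^{-1/2}$, the same formulas give
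\[
J(\bK+\Omega)\le J(\bK)+\langle\nabla J(\bK),\Omega\rangle+O(N^2)\norm\Omega_F^2 .
\]
Substituting $\Omega=-\eta\Pi\nabla J(\bK)$ proves the claim on the stepsize.

\end{document}
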